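\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\T{\mathfrak{T}}
\def\F{\mathfrak{F}}
\def\X{\mathfrak{X}}
\def\Dom{\mathfrak{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the lower semicontinuity of the relative entropy disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov proved that the amount of quantum relative entropy lost under a quantum operation is jointly lower semicontinuous in the two input operators and the operation, wherever the output relative entropy is finite. A short proof of this theorem in its full generality is given. It is shown that the loss at a pair $(\rho,\sigma)$ is the supremum of the losses at the pairs $(\rho,t\rho+(1-t)\sigma)$, $0<t<1$, each of which is a continuous function. The only properties of the relative entropy taken from the literature are its monotonicity and its lower semicontinuity.

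The argument also applies to positive trace-non-increasing maps.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantum relative entropy (QRE) $D(\rho\|\sigma)$ of positive trace class operators has two classical properties: it is lower semicontinuous, and quantum operations cannot increase it \cite{L1,L2,OP}. The amount of it lost under an operation $\Phi$,
$$
\Delta_{\Phi}(\rho,\sigma)\doteq D(\rho\|\sigma)-D(\Phi(\rho)\|\Phi(\sigma)),
$$
is called the \emph{relative entropy disturbance}. It is defined, with values in $[0,+\infty]$, whenever the subtracted term is finite.

A difference of two lower semicontinuous functions need not be semicontinuous. Nevertheless, Shirokov \cite[Theorem 1]{Sh} proved that $\Delta_{\Phi}(\rho,\sigma)$ is lower semicontinuous on its domain, both for a fixed $\Phi$ and when $\Phi$ varies in the strong convergence topology. Special cases had been obtained for the conditional mutual information \cite{CMI} and for the loss of the Holevo quantity \cite{HS}. The theorem also contains the earlier results that quantum operations preserve convergence of the QRE \cite{REC} and do not enlarge its jumps \cite{NMP}.

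The proof in \cite{Sh} passes to a Stinespring dilation and truncates the operators by a double sequence of projectors constructed in \cite{REC}. The truncation error is controlled by a dominated convergence theorem from \cite{DTL}. Two further reductions deal with varying channels and with operations that decrease the trace.

In this article all these steps are replaced by the formula
\begin{equation}\label{intro}
\Delta_{\Phi}(\rho,\sigma)=\sup_{0<t<1}\Delta_{\Phi}(\rho,\,t\rho+(1-t)\sigma),
\end{equation}
valid when $D(\Phi(\rho)\|\Phi(\sigma))<+\infty$. It is obtained by writing Donald's identity \cite{Donald} at the input and at the output of $\Phi$ and subtracting. The functions under the supremum are continuous, so the theorem follows. No dilation is used, and channels, operations and sequences of operations are treated at once.

The two lemmas we need are known, but both have short direct proofs, which are included. The first is a case of Donald's identity, which is used in \cite{Sh} for another purpose (to compute the effect of a pinching). The second is the continuity of the QRE on the pairs $(\rho,\omega)$ with $t\rho\leq\omega$ for a fixed $t>0$. It goes back to Araki \cite{Araki} and also follows from \cite[Proposition 2]{DTL}. The quantity $D(\rho\|t\rho+(1-t)\sigma)$ is, up to a factor, Audenaert's quantum skew divergence, for which continuity bounds are given in \cite{Aud}. Mixing $\sigma$ with $\rho$ to gain domination is a familiar step in the theory of sufficient channels, see the proof of Theorem 4 in \cite{Jen}. Our contribution is formula (\ref{intro}) and the proof that results from it.

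There is another possible route, which we have not seen written out. Frenkel's formula \cite{Fr} represents the QRE as an integral of the quantities $\Tr(\rho-\gamma\sigma)_+$ and $\Tr(\sigma-\gamma\rho)_+$ over $\gamma\geq1$ with positive weights. These quantities are continuous and monotone, so the theorem follows at once by Fatou's lemma. The work then lies in the formula itself, which has to be proved for matrices (by residues \cite{Fr}, or by eigenvalue counting \cite{YG}) and then carried over to infinite dimensions \cite{Jen}. The proof below does not need any representation of the QRE by monotone quantities: the ordinary monotonicity of the QRE is enough.

\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable. We write $\T(\H)$ for the space of trace class operators on $\H$ with the norm $\|\cdot\|_1$, and $\T_+(\H)$ for its positive cone. The operator norm is $\|\cdot\|$ and the unit operator is $I$.

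The set of \emph{quantum operations}, i.e.\ of completely positive trace-non-increasing linear maps $\T(\H_A)\to\T(\H_B)$, is denoted by $\F_{\leq1}(A,B)$. It carries the \emph{strong convergence topology}, which is the topology of pointwise convergence in the trace norm. Put
$$
\X=\T_+(\H_A)\times\T_+(\H_A)\times\F_{\leq1}(A,B),
$$
$$
\Dom=\left\{(\rho,\sigma,\Phi)\in\X\,|\,D(\Phi(\rho)\|\Phi(\sigma))<+\infty\right\}.
$$
The map $(\rho,\Phi)\mapsto\Phi(\rho)$ is jointly continuous. Indeed, a positive trace-non-increasing map is a contraction for the trace norm on Hermitian operators, so
\begin{equation}\label{ev}
\|\Phi(\rho)-\Phi_0(\rho_0)\|_1\leq\|\rho-\rho_0\|_1+\|\Phi(\rho_0)-\Phi_0(\rho_0)\|_1 .
\end{equation}

For $\rho,\sigma\in\T_+(\H)$ and $t\in(0,1)$ we always write
$$
\sigma_t\doteq t\rho+(1-t)\sigma .
$$

\subsection{The relative entropy of positive operators}

Let $\rho,\sigma\in\T_+(\H)$, and let $\rho=\sum_i r_i|\varphi_i\rangle\langle\varphi_i|$ with $r_i>0$ and orthonormal vectors $\varphi_i$. We use the QRE in Lindblad's form \cite{L1}:
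\begin{equation}\label{def}
D(\rho\|\sigma)=\sum_i r_i\bigl(\ln r_i-\langle\varphi_i|\ln\sigma|\varphi_i\rangle\bigr)+\Tr\sigma-\Tr\rho .
\end{equation}
Here $\langle\varphi|\ln\sigma|\varphi\rangle\in[-\infty,+\infty)$ is the integral of $\ln x$ against the spectral measure of $\sigma$ at the vector $\varphi$, with $\ln0=-\infty$. In particular, $D(\rho\|\sigma)=+\infty$ unless $\supp\rho\subseteq\supp\sigma$. Since $r\ln(r/x)\geq r-x$, the $i$-th term of the series is at least $r_i-\langle\varphi_i|\sigma|\varphi_i\rangle$. So the sum is well defined and $D(\rho\|\sigma)\in[0,+\infty]$.

The proof of the main theorem quotes only the following two facts about the QRE.
\begin{itemize}
\item[(L)] The function $D$ is lower semicontinuous on $\T_+(\H)\times\T_+(\H)$ \cite{L1,OP}.
\item[(M)] $D(\Phi(\rho)\|\Phi(\sigma))\leq D(\rho\|\sigma)$ for all $(\rho,\sigma,\Phi)\in\X$ \cite{L2}.\footnote{This is often stated for trace preserving maps. To get the general case, apply that statement to $\varrho\mapsto\Phi(\varrho)\oplus(\Tr\varrho-\Tr\Phi(\varrho))$ and discard the nonnegative contribution of the one-dimensional block.\label{fn}}
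\end{itemize}

\section{The main results}

\subsection{The disturbance as a supremum of continuous functions}

Claim C of the following theorem comprises both parts of Theorem 1 in \cite{Sh}.

\begin{theorem}\label{main}
{\rm A)} For each $t\in(0,1)$ the function $(\rho,\sigma,\Phi)\mapsto\Delta_{\Phi}(\rho,\sigma_t)$ is well defined, finite and continuous on $\X$.\smallskip

{\rm B)} If $(\rho,\sigma,\Phi)\in\Dom$, then
$$
\Delta_{\Phi}(\rho,\sigma)=\sup_{0<t<1}\Delta_{\Phi}(\rho,\sigma_t),
$$
the value $+\infty$ being allowed.\smallskip

{\rm C)} The function $(\rho,\sigma,\Phi)\mapsto\Delta_{\Phi}(\rho,\sigma)$ is lower semicontinuous on $\Dom$. In particular, for each quantum operation $\Phi$ the function $\Delta_{\Phi}$ is lower semicontinuous on the set of pairs $(\rho,\sigma)$ with $D(\Phi(\rho)\|\Phi(\sigma))<+\infty$.
\end{theorem}

\begin{proof}
A) We have $t\rho\leq\sigma_t$ and hence $t\Phi(\rho)\leq\Phi(\sigma_t)$. By Lemma \ref{cont} below and (\ref{ev}), both $D(\rho\|\sigma_t)$ and $D(\Phi(\rho)\|\Phi(\sigma_t))$ are finite and continuous on $\X$.\smallskip

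B) Write identity (\ref{don}) of Lemma \ref{donald} below for the pair $(\rho,\sigma)$ and for the pair $(\Phi(\rho),\Phi(\sigma))$. By linearity, the mixture occurring in the second identity is $\Phi(\sigma_t)$. All terms of the second identity are finite, since they are nonnegative and its l.h.s.\ is finite. So we may subtract it from the first one:
$$
t\Delta_{\Phi}(\rho,\sigma)=t\Delta_{\Phi}(\rho,\sigma_t)+(1-t)\Delta_{\Phi}(\sigma,\sigma_t)+\Delta_{\Phi}(\sigma_t,\sigma).
$$
The last two terms are nonnegative by (M). Thus $\Delta_{\Phi}(\rho,\sigma)\geq\Delta_{\Phi}(\rho,\sigma_t)$ for all $t\in(0,1)$.

The second identity also shows that $D(\Phi(\rho)\|\Phi(\sigma_t))\leq D(\Phi(\rho)\|\Phi(\sigma))$. Since $\sigma_t\to\sigma$ as $t\to0^+$, property (L) gives
$$
\liminf_{t\to0^+}\Delta_{\Phi}(\rho,\sigma_t)\geq\liminf_{t\to0^+}D(\rho\|\sigma_t)-D(\Phi(\rho)\|\Phi(\sigma))\geq\Delta_{\Phi}(\rho,\sigma).
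$$

C) A supremum of continuous functions is lower semicontinuous.
\end{proof}

\begin{lemma}[a case of Donald's identity]\label{donald}
For all $\rho,\sigma\in\T_+(\H)$ and $t\in(0,1)$ the equality
\begin{equation}\label{don}
tD(\rho\|\sigma)=tD(\rho\|\sigma_t)+(1-t)D(\sigma\|\sigma_t)+D(\sigma_t\|\sigma)
\end{equation}
holds in $[0,+\infty]$.
\end{lemma}

\begin{proof}
Let first $\dim\H<+\infty$. If $\supp\rho\not\subseteq\supp\sigma$, then the l.h.s.\ and the last term are both infinite. Otherwise we may restrict to $\supp\sigma$, where $\sigma$ and $\sigma_t$ are invertible. The terms containing $\ln\sigma_t$ cancel, and the r.h.s.\ equals
$$
t\Tr\rho\ln\rho+(1-t)\Tr\sigma\ln\sigma-\Tr\sigma_t\ln\sigma+\Tr(\sigma-\sigma_t)=tD(\rho\|\sigma).
$$

In general, take finite rank projectors $P_k$ increasing to $I$. Then $P_k\varrho P_k\to\varrho$ in the trace norm for every $\varrho\in\T_+(\H)$. Hence (L) and (M) imply that $D(P_k\varrho P_k\|P_k\varsigma P_k)\to D(\varrho\|\varsigma)$ for all $\varrho,\varsigma\in\T_+(\H)$. It remains to write (\ref{don}) for the pair $(P_k\rho P_k,P_k\sigma P_k)$ and let $k\to+\infty$.
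\end{proof}

\begin{lemma}\label{cont}
For each fixed $t>0$ the function $D(\rho\|\omega)$ is finite and continuous on the set of pairs $(\rho,\omega)\in\T_+(\H)\times\T_+(\H)$ such that $t\rho\leq\omega$.
\end{lemma}

\begin{proof}
Inversion reverses the operator order, so on this set
$$
K_u\doteq(t\rho+uI)^{-1}-(\omega+uI)^{-1}\geq0\qquad\forall u>0 .
$$
Let $r_i$ and $\varphi_i$ be as in (\ref{def}). In the elementary formula
$$
\ln x-\ln y=\int_0^{+\infty}\left(\frac{1}{y+u}-\frac{1}{x+u}\right)du,\qquad x\geq0,\; y>0,
$$
put $y=tr_i$ and integrate over $x$ against the spectral measure of $\omega$ at $\varphi_i$. The integrand is bounded above by the integrable function $\|\omega\|(y+u)^{-2}$, so the integrals can be interchanged:
$$
\langle\varphi_i|\ln\omega|\varphi_i\rangle-\ln(tr_i)=\int_0^{+\infty}\langle\varphi_i|K_u|\varphi_i\rangle\,du .
$$
Summing these nonnegative quantities with the weights $r_i$, we obtain
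\begin{equation}\label{rep}
D(\rho\|\omega)=\Tr\omega-(1+\ln t)\Tr\rho-\int_0^{+\infty}\Tr\rho K_u\,du .
\end{equation}
In particular, $D(\rho\|\omega)<+\infty$.

For each $u>0$ the nonnegative quantity $\Tr\rho K_u$ depends continuously on $(\rho,\omega)$, because $\|(X+uI)^{-1}-(Y+uI)^{-1}\|\leq u^{-2}\|X-Y\|$ for $X,Y\geq0$. By Fatou's lemma the integral in (\ref{rep}) is lower semicontinuous. Hence $D$ is upper semicontinuous on our set, and by (L) it is continuous there.
\end{proof}

This completes the proof of Theorem \ref{main}. The rest of the article is not needed for it.

\subsection{Discontinuity jumps of the QRE}

For completeness we derive the main consequence drawn from the theorem in \cite[Proposition 1]{Sh}.

\begin{corollary}
Let $(\rho_n,\sigma_n,\Phi_n)\to(\rho_0,\sigma_0,\Phi_0)$ in $\X$. For $n\geq0$ put $a_n=D(\rho_n\|\sigma_n)$ and $b_n=D(\Phi_n(\rho_n)\|\Phi_n(\sigma_n))$. If $a_0<+\infty$, then
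$$
\limsup_{n\to+\infty}b_n-b_0\leq\limsup_{n\to+\infty}a_n-a_0 .
$$
If, moreover, $a_n\to a_0$, then $b_n\to b_0$.
\end{corollary}

\begin{proof}
We may assume that $\limsup_n a_n<+\infty$. By (M), the triplets then belong to $\Dom$ for $n=0$ and for all large $n$. Theorem \ref{main}C gives
$$
\limsup_{n\to+\infty} b_n\leq\limsup_{n\to+\infty} a_n-\liminf_{n\to+\infty}(a_n-b_n)\leq\limsup_{n\to+\infty} a_n-(a_0-b_0).
$$
The last claim follows, since $\liminf_n b_n\geq b_0$ by (L) and (\ref{ev}).
\end{proof}

\section{Applications}

\subsection{Positive maps}

The dilation used in \cite{Sh} requires complete positivity. Our argument does not.

\begin{proposition}
Theorem \ref{main} remains true if $\F_{\leq1}(A,B)$ is replaced by the set of all positive trace-non-increasing linear maps $\T(\H_A)\to\T(\H_B)$ with the strong convergence topology.
\end{proposition}

\begin{proof}
M\"uller-Hermes and Reeb \cite{MR} proved that $D(\Phi(\rho)\|\Phi(\sigma))\leq D(\rho\|\sigma)$ for all $\rho,\sigma\in\T_+(\H_A)$ and every positive trace preserving linear map $\Phi$. This extends to positive trace-non-increasing maps as in footnote \ref{fn} (cf.\ \cite[Appendix]{PM}). Apart from this inequality, the proof of Theorem \ref{main} uses only the linearity and positivity of $\Phi$ and estimate (\ref{ev}).
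\end{proof}

\subsection{Extension of the disturbance to all triplets}

By Theorem \ref{main}A the quantity
$$
\overline{\Delta}_{\Phi}(\rho,\sigma)\doteq\sup_{0<t<1}\Delta_{\Phi}(\rho,\sigma_t)\in[0,+\infty]
$$
makes sense even when both $D(\rho\|\sigma)$ and $D(\Phi(\rho)\|\Phi(\sigma))$ are infinite.

\begin{proposition}
The function $\overline{\Delta}$ is a lower semicontinuous extension of $\Delta$ from $\Dom$ to $\X$. For every $(\rho,\sigma,\Phi)\in\X$ and every $\Psi\in\F_{\leq1}(B,C)$ it satisfies the chain rule
\begin{equation}\label{chain}
\overline{\Delta}_{\Psi\circ\Phi}(\rho,\sigma)=\overline{\Delta}_{\Phi}(\rho,\sigma)+\overline{\Delta}_{\Psi}(\Phi(\rho),\Phi(\sigma)).
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from claims A and B of Theorem \ref{main}.

If $0<s<t<1$, then $\sigma_t=\lambda\rho+(1-\lambda)\sigma_s$ with $\lambda=(t-s)/(1-s)$. Theorem \ref{main}B, applied to $(\rho,\sigma_s,\Phi)\in\Dom$, gives $\Delta_{\Phi}(\rho,\sigma_t)\leq\Delta_{\Phi}(\rho,\sigma_s)$. So the supremum defining $\overline{\Delta}$ is the limit as $t\to0^+$. We get (\ref{chain}) by passing to this limit in the equality of finite nonnegative quantities
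\[
\Delta_{\Psi\circ\Phi}(\rho,\sigma_t)=\Delta_{\Phi}(\rho,\sigma_t)+\Delta_{\Psi}(\Phi(\rho),\Phi(\sigma_t)).\qedhere
\]
\end{proof}

\section{Concluding remarks and open questions}

Section 5 of \cite{Sh} asks which other divergences have a lower semicontinuous disturbance. The proof of Theorem \ref{main} works for any $[0,+\infty]$-valued divergence having the following properties:
\begin{itemize}
\item lower semicontinuity (L) and monotonicity (M);
\item for each $t\in(0,1)$, a decomposition $D(\rho\|\sigma)=D(\rho\|\sigma_t)+R_t(\rho,\sigma)$ in which $R_t$ is nonnegative and satisfies (M);
\item for each $t\in(0,1)$, finiteness and continuity of $(\rho,\sigma)\mapsto D(\rho\|\sigma_t)$.
\end{itemize}

The first item alone does not suffice. The Belavkin--Staszewski relative entropy $\widehat{D}$ is lower semicontinuous and monotone under channels \cite{Hiai}, and $\widehat{D}(\rho\|\sigma)=\Tr\rho\ln(\sigma^{-1}\rho)$ for invertible density matrices. Its discontinuity in finite dimensions, pointed to in \cite{Sh} as an obstacle, does in fact destroy the analogue of Theorem \ref{main}C.

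To see this, let $\rho\neq\sigma$ be invertible diagonal qubit states. Let $\Phi_{\theta}$ be the channel that measures in the basis $\{|0\rangle,|1\rangle\}$ and prepares, respectively, $|0\rangle$ or $\cos\theta|0\rangle+\sin\theta|1\rangle$. On diagonal matrices it acts as $\varrho\mapsto X\varrho X^*$, where $X$ has these two vectors as columns. For $0<\theta<\pi$ the matrix $X$ is invertible and $X^*X$ has unit diagonal, so
$$
\widehat{D}(\Phi_{\theta}(\rho)\|\Phi_{\theta}(\sigma))=\Tr X^*X\rho\ln(\sigma^{-1}\rho)=\widehat{D}(\rho\|\sigma).
$$
Thus the disturbance vanishes for these $\theta$. At $\theta=0$ the two outputs coincide, and the disturbance equals $\widehat{D}(\rho\|\sigma)>0$.

We do not address the corresponding question for the quantum R\'enyi divergences, for which identity (\ref{don}) is not available.

\end{document}
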